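# A SHORT DERIVATION OF CORRECTED EXPANSIONS FOR DENSITY ESTIMATORS WITH LOCAL PLUG-IN BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Hall and Kang (2001) expanded the distribution of a kernel density estimator whose bandwidth is chosen by a local plug-in rule. We derive the expansion by a short conditioning argument, whose only distributional tool is the classical Berry–Esseen theorem. The published polynomial coefficients turn out to be incorrect, and it is the corrected theorem that we prove. It has the original remainder and covers all the original choices of centring and scaling, under weaker assumptions. We require a symmetric, compactly supported kernel with three bounded derivatives; a density with four continuous derivatives near the point $x$ of estimation, and $f(x)f''(x)\neq0$; and nonrandom pilot bandwidths of sizes $n^{-1/5}$ and $n^{-d}$, where $0<d<1/5$. The same argument yields corrected bootstrap expansions. Global plug-in rules are not considered.

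*AMS subject classifications.* Primary 62G20; secondary 62G07, 62G09.

*Key words and phrases.* Berry–Esseen theorem, bootstrap, conditioning, Edgeworth expansion, kernel methods, plug-in rules.

## 1. Introduction

Choosing a smoothing parameter from the data turns a linear curve estimator into a nonlinear one. However, if the parameter and the estimator draw on different parts of the sample, linearity can be recovered by conditioning.

Sample splitting is the plainest instance. Suppose a bandwidth is computed from one half of the data, and a kernel estimator from the other. Given the first half, the estimator is a sum of independent variables. The Berry–Esseen theorem applies to it, and all that remains is to average a Normal distribution function over the bandwidth.

A local plug-in rule makes no such split by design, but it very nearly makes one. The estimator of $f(x)$ uses only the data in a window of width about $n^{-1/5}$. The fluctuations of its bandwidth come mainly from a pilot estimator of $f''(x)$, whose kernel is much wider and so is almost constant on that window. Thus, to the accuracy required, the bandwidth depends on how many data fall in the window but not on where they fall. We condition on the data outside the window. The resulting Berry–Esseen error, of size $n^{-2/5}$, is harmless, because the remainder in the expansion is measured against a quantity of size at least $n^{-6/25}$.

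In this way we obtain the main expansion of Hall and Kang (2001, Theorem 3.1), a paper to which we refer as HK. Their derivation uses a Taylor expansion whose order depends on the pilot bandwidth, a four-dimensional smoothness condition of Cramér type, and estimates of many mixed moments. Its central step, their (5.16), is verified in the paper only at the formal level of cumulants. We need none of these ingredients. One proposition, proved in three steps, covers every centring and scaling, as well as the bootstrap with a recomputed bandwidth.

**The theorem cannot be proved exactly as printed in HK, because its coefficients are wrong.** Remark 3.1 lists the corrections, gives a counterexample and locates the errors. We keep HK's estimators, orders of magnitude, remainder and uniformity, and weaken their assumptions to conditions (C) of Section 2.1. Their bootstrap expansions (HK, Theorem 3.3) also need correction. Their principal message, that recomputing a local bandwidth in each resample does not generally improve the order of the distribution approximation, is confirmed; see Remark 3.3.

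We know of no derivation for the local rule other than HK's, and our linearization of the bandwidth starts from their (5.13). Hall (1991) gave Edgeworth expansions for nonrandom bandwidths, Hall (1993) studied pilot bandwidths for local rules, and Imai and Nishiyama (2022) extended HK's results for global rules.

Our individual devices are familiar. Krieger and Pickands (1981) treated the estimator as a process indexed by the bandwidth. Conditioning on part of a sample to obtain a linear statistic is standard for $U$-statistics [Callaert, Janssen and Veraverbeke (1980)], as is conditioning on a window count for local empirical processes [Einmahl and Mason (1997)]. Bounding kernel estimators through the empirical distribution function goes back to Nadaraya (1965), with local bounds due to Stute (1982). The notation $\prec$ is borrowed from Erdős, Knowles and Yau (2013). Our contribution is the observation that flattening the pilot kernel on the window reduces the whole expansion to one Gaussian average.

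The estimators are defined in Section 2, the results are stated and discussed in Section 3, and the proofs occupy Section 4.

## 2. Methodology

**2.1. The local plug-in rule.** Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a density $f$, and put

$$\hat f(x|h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \kappa=\int K^2,\qquad \kappa_2=\int u^2K(u)\,du .$$

The asymptotically optimal bandwidth at a fixed point $x$, and its plug-in estimator, are

$$h_0=\Big\{\frac{\kappa f(x)}{n\kappa_2^2f''(x)^2}\Big\}^{1/5},\qquad \hat h=\Big\{\frac{\kappa\hat f(x|h_1)}{n\kappa_2^2\hat f''(x|h_2)^2}\Big\}^{1/5}.$$

If a pilot estimate vanishes, put $\hat h=1$; this convention has no effect on the results. Write $\tilde f=\hat f(x|\hat h)$. For a fixed $A>1/5$, the thresholded estimator is $\tilde f_A=\hat f\{x|\max(\hat h,n^{-A})\}$.

By conditions (C) we mean the following.

- The kernel $K$ is a symmetric probability density, vanishes outside $[-L,L]$, and has three bounded derivatives on the real line.
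- The density $f$ has four continuous derivatives near $x$, and $f(x)f''(x)\ne0$.
- The pilot bandwidths are nonrandom, with $h_1\asymp n^{-1/5}$ and $h_2\asymp n^{-d}$, where $0<d<1/5$.

These follow from HK's conditions (A) and $(\mathrm A_{\rm lpi})$, in which $d>0$ is implicit. Indeed, HK require more than $1+2/(5c)$ derivatives of $K$, where $c=\min\{2d,\frac12(1-5d)\}\le\frac29$. That means at least three, and arbitrarily many as $d$ approaches $0$ or $1/5$. We need neither their condition on the zeros of $K$ nor convergence of $h_0/h_1$.

**2.2. Location, scale and the bootstrap.** The variance of $\hat f(x|h)$ is

$$\sigma(x|h)^2=\frac1{nh}\int K(u)^2f(x-hu)\,du-\frac1n\Big\{\int K(u)f(x-hu)\,du\Big\}^2. \tag{2.1}$$

Put $\mu=E\hat f(x|h_0)$ and $\sigma_0=\sigma(x|h_0)$. Define $\hat\sigma(x|h)$ by substituting $\hat f(\cdot|\hat h)$ for $f$ in (2.1).

Let $\hat f^*$ and $\hat h^*$ be computed from a resample of size $n$, drawn from $\mathcal X$ with replacement. Define $\hat\sigma_1^*$ and $\hat\sigma_2^*$ by substituting $\hat f^*(\cdot|\hat h)$ and $\hat f^*(\cdot|\hat h^*)$, respectively, for $f$ in (2.1). The bootstrap counterparts of $T=(\tilde f-\mu)/\hat\sigma(x|\hat h)$ are

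$$T_j^*=\frac{\hat f^*(x|\hat h)-\tilde f}{\hat\sigma_j^*(x|\hat h)},\qquad U_j^*=\frac{\hat f^*(x|\hat h^*)-\tilde f}{\hat\sigma^*_j(x|\hat h^*)},\qquad j=1,2 .$$

A ratio with zero denominator is taken to be zero.

## 3. Main theoretical results

**3.1. The distribution of the estimator.** Let $\Phi$ and $\phi$ be the standard Normal distribution and density functions. Put $s=\operatorname{sgn}f''(x)$ and

$$\zeta_1=h_2^2\,\frac{\kappa_2f^{(4)}(x)}{5f''(x)},\qquad \zeta_2=\frac1{nh_0^2h_2^3}\,\frac{K''(0)f(x)}{5\kappa_2f''(x)^2},\qquad \xi=h_2^2+n^{-3/5}h_2^{-3}.$$

In HK's notation, $\zeta_1=h_2^2\tau_1(x)$ and $\zeta_2=h_0^{-2}(nh_2^3)^{-1}\tau_2(x)$.

**THEOREM 3.1** (Local plug-in rule). *Under conditions* (C), *uniformly in $-\infty<z<\infty$,*

$$P(\tilde f-\mu\le\sigma_0z)=\Phi(z)+\zeta_1(s-\tfrac12z)\phi(z)-\zeta_2\{s(z^2-1)-2z\}\phi(z)+o(\xi), \tag{3.1}$$

$$P(\tilde f_A-E\tilde f_A\le\sigma_0z)=\Phi(z)-\tfrac12\zeta_1z\phi(z)-\zeta_2\{s(z^2-1)-2z\}\phi(z)+o(\xi). \tag{3.2}$$

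*Both expansions remain valid with $\hat\sigma(x|h_0)$ in place of $\sigma_0$. They are valid with $\sigma(x|\hat h)$ or $\hat\sigma(x|\hat h)$ in place of $\sigma_0$ once*

$$(\tfrac12\zeta_1z+s\zeta_2z^2)\phi(z) \tag{3.3}$$

*is added to their right-hand sides. With the standard deviation of $\tilde f_A$ in place of $\sigma_0$, the right-hand side of* (3.2) *becomes $\Phi(z)-s\zeta_2(z^2-1)\phi(z)+o(\xi)$.*

**REMARK 3.1** (Corrections to the published statement). The multipliers of $\phi(z)$ compare as follows. Here $\kappa(\rho)$ is a constant that HK define in terms of $\rho=\lim h_0/h_1$.

| Formula | Printed in HK | Proved here |
|---|---|---|
| (3.1) | $\zeta_1\{\kappa(\rho)z/\kappa-s\}-\zeta_2\{s(z^2-1)+2z\}$ | $\zeta_1(s-\frac12z)-\zeta_2\{s(z^2-1)-2z\}$ |
| (3.2) | $\zeta_1\kappa(\rho)z/\kappa-\zeta_2\{s(z^2-1)+2z\}$ | $-\frac12\zeta_1z-\zeta_2\{s(z^2-1)-2z\}$ |
| (3.3) | $\frac12\zeta_1z+s\zeta_2z$ | $\frac12\zeta_1z+s\zeta_2z^2$ |

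HK also state that scaling by the standard deviation of $\tilde f_A$ leaves (3.2) unchanged. In fact it removes the terms linear in $z$.

For a counterexample to the printed formula, take $f=\phi$, $x=0$, $d=1/9$ and any kernel that HK allow. Then (3.1) gives

$$P(\tilde f\le\mu)=\tfrac12+\tfrac35\kappa_2\phi(0)h_2^2+o(h_2^2),$$

whereas HK's formula has a minus sign. The plus sign is the natural one. Pilot smoothing flattens the mode, so $\hat h$ tends to be too large and $\tilde f$ too small.

The differences in the table have three sources.

1. The bandwidth correction has a plus sign in HK's (5.9) and (5.13), but a minus sign in their function $\Psi_1$. (The term in $z^2-1$ survives because its sign is reversed again between their (5.21) and (5.16).)
2. Their covariance $E(\Delta_0\Delta_1)$ involves only $h_0$. The constant that it produces is therefore $\kappa(1)=\kappa/2$, not $\kappa(\rho)$.
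3. The random part of the scale estimator contributes through its conditional mean given that the statistic equals $z$. This supplies a factor $z$ that is missing from their Section 5.4.

**REMARK 3.2** (Origin of the terms). The proof shows that $\zeta_1$ is, to leading order, the bias of a linear approximation to $h_0/\hat h-1$, and that $2s\zeta_2$ is the covariance of that approximation with $\hat f(x|h_0)/\sigma_0$. The pilot bandwidth $h_1$ plays no part at this order.

**3.2. Bootstrap distributions.** Let $\hat f_1$ be the value at $h=h_0$ of $-h\,\partial\hat f(x|h)/\partial h$, and put $\Xi=(\hat f_1-E\hat f_1)/\sigma_0$.

**THEOREM 3.2** (Bootstrap for the local plug-in rule). *Under conditions* (C), *for $j=1,2$ and uniformly in $-\infty<z<\infty$,*

$$P(T_j^*\le z|\mathcal X)=\Phi(z)+o_p(\xi), \tag{3.4}$$

$$P(U_j^*\le z|\mathcal X)=\Phi(z)+\zeta_2(s+2z-2s\Xi z)\phi(z)+o_p(\xi). \tag{3.5}$$

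*The variable $\Xi$ is asymptotically Normal with mean zero and variance $\kappa^{-1}\int u^2K'(u)^2\,du$.*

**REMARK 3.3** (Should the bandwidth be recomputed?). These formulae replace HK's (3.7) and (3.8). By Theorem 3.1,

$$P(T\le z)=\Phi(z)+\{s\zeta_1+\zeta_2(s+2z)\}\phi(z)+o(\xi).$$

Up to $o_p(\xi)$, the errors in approximating this probability by (3.4) and (3.5) are therefore

$$\{s\zeta_1+\zeta_2(s+2z)\}\phi(z)\qquad\text{and}\qquad s(\zeta_1+2\zeta_2\Xi z)\phi(z),$$

respectively. If $K''(0)f^{(4)}(x)\ne0$, both have supremum of exact order $\xi$ in probability, for every $d\in(0,1/5)$. In that case recomputing the bandwidth gains no order of magnitude, even when $h_2$ undersmooths. This statement concerns the distance between distribution functions; we make no claim about coverage error.

## 4. Derivations of theorems

**4.1. Preliminary lemmas.** We use two classical results.

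- *Bernstein's inequality.* A binomial variable $B$ satisfies $P(|B-EB|>y)\le2\exp\{-y^2/(2EB+y)\}$ for $y>0$.
- *The Berry–Esseen theorem* [Feller (1971), Section XVI.5]. Suppose a sum of independent and identically distributed terms, each bounded in absolute value by $M$, has variance $v>0$. Then its distribution function is uniformly within $CMv^{-1/2}$ of the Normal one with the same mean and variance, where $C$ is an absolute constant.

Take $x=0$, and let $f$ and $f''$ without arguments denote values at $0$. Put $r=h_0/h_2$ and $\eta=h_2^4+r^4$. Since $nh_0^5\asymp1$, we have $\xi\asymp h_2^2+r^3$ and, for some $\delta>0$,

$$n^{-2/5}\asymp h_0^2=h_2^2r^2\le\eta=O(n^{-\delta}\xi). \tag{4.1}$$

Call an event *negligible* if its probability is $O(n^{-\ell})$ for every $\ell$. Write $R\prec a$, or $R=O_\prec(a)$, if $\{|R|>n^\varepsilon a\}$ is negligible for every $\varepsilon>0$. For nonrandom $R$ this means that $R=O(n^\varepsilon a)$ for every $\varepsilon>0$, so by (4.1) a nonrandom $O_\prec(\eta)$ is $o(\xi)$. Such bounds may be added and multiplied. Also, $R\prec\eta$ implies $E|R|\prec\eta$ if $|R|$ is bounded by a power of $n$.

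Let $F$ be the law with density $f$, let $F_n$ be the empirical law of $\mathcal X$, and write $Gg=\int g\,dG$. Say that a law $G$, which may be random and may depend on $n$, is *close to $F$* if

$$\sup_J|G(J)-F(J)|\prec(h/n)^{1/2}$$

for $h=h_0$ and $h=h_2$ and each fixed $C$, the supremum being over intervals $J\subseteq[-Ch,Ch]$. Integration by parts then gives

$$|Gg-Fg|\prec \mathrm{TV}(g)\,(h/n)^{1/2}, \tag{4.2}$$

simultaneously for all $g$ that vanish outside $[-Ch,Ch]$ and have finite total variation $\mathrm{TV}(g)$. We shall sample from a nonrandom $G$ that is close to $F$. Theorem 3.1 needs only $G=F$, and the general case gives the bootstrap.

**LEMMA 4.1.** *If $G$ is nonrandom and close to $F$, then the empirical law $\hat G$ of $n$ independent draws from $G$ is close to $F$.*

**PROOF.** There are $O(n^2)$ intervals $J\subseteq[-Ch,Ch]$ with endpoints in $n^{-1}\mathbb Z$, and each has $G(J)=O(h)$. Bernstein's inequality and a union bound give $\max_J|\hat G(J)-G(J)|\prec(h/n)^{1/2}$ over these intervals. After enlarging $C$, any other interval is sandwiched between two of them (one possibly empty) whose $F$-measures differ by $O(n^{-1})$. □

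Define

$$K_t(y)=(t/h_0)K(ty/h_0),\qquad k(y)=h_2^{-3}K''(y/h_2),\qquad I=[-2Lh_0,2Lh_0].$$

Then $\hat f(0|h_0/t)=F_nK_t$ and $\hat f''(0|h_2)=F_nk$, and $K_t$ vanishes outside $I$ for $t\ge\frac12$. The *flattened pilot kernel* $\bar k$ equals $k(0)$ on $I$, and equals $k$ elsewhere. Put

$$t_G=\Big(\frac f{GK_{h_0/h_1}}\Big)^{1/5}\Big|\frac{Gk}{f''}\Big|^{2/5},\qquad D_G=\frac2{5f''}\{Fk-f''+(G-F)\bar k\},$$

$$v_t(G)=\frac{GK_t^2-(GK_t)^2}{n\sigma_0^2}.$$

Thus $h_0/\hat h=t_{F_n}$ when the pilot estimates are nonzero, and $\sigma(0|h_0/t)^2=\sigma_0^2v_t(F)$. Let $G*K_t$ be the law with density $y\mapsto\int K_t(y-u)\,G(du)$.

**LEMMA 4.2.** *Let $G$ be close to $F$.*

(i) *The suprema of $|GK_t-f|$, $|\partial_tGK_t|$ and $|\partial_t^2GK_t|$ over any compact subset of $(0,\infty)$ are $\prec h_0^2$.*

(ii) *We have $\sigma_0\sim\kappa_2|f''|h_0^2$. If $t,t'\in[\frac12,2]$ are possibly random and $(t-1)^2\prec\eta$, then $v_t(G)$ and $v_t(G*K_{t'})$ both equal $t+O_\prec(\eta)$.*

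(iii) *We have $D_G^2\prec\eta$ and $t_G=1+D_G+O_\prec(\eta)$.*

**PROOF.** The functions $K_t$, $\partial_tK_t$, $\partial_t^2K_t$ and $h_0K_t^2$ vanish outside $[-Ch_0,Ch_0]$ and have total variation $O(h_0^{-1})$. Since $(h_0/n)^{1/2}\asymp h_0^3$, (4.2) shows that their integrals under $G$ and $F$ differ by $O_\prec(h_0^2)$. By the symmetry of $K$,

$$FK_t=\int K(u)f(h_0u/t)\,du=f+\tfrac12\kappa_2f''h_0^2t^{-2}+o(h_0^2). \tag{4.3}$$

Differentiating under the integral shows that the first two $t$-derivatives of the remainder are also $o(h_0^2)$. This proves (i).

Likewise $h_0FK_t^2=t\kappa f+O(h_0^2)$, and so

$$nh_0\sigma_0^2\,v_t(G)=t\kappa f-h_0f^2+O_\prec(h_0^2). \tag{4.4}$$

The same holds for $G*K_{t'}$, because (4.2), applied to $K_{t'}(y-\cdot)$, shows that this law has density $f(y)+O_\prec(h_0^2)$ uniformly on $I$. The case $v_1(F)=1$ of (4.4) gives $\sigma_0^2\sim\kappa f/(nh_0)=\kappa_2^2(f'')^2h_0^4$. Dividing (4.4) by that case gives $v_t=t+O_\prec(h_0|t-1|+h_0^2)$. Since $h_0|t-1|\le h_0^2+(t-1)^2$, (ii) follows.

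For (iii), two integrations by parts give

$$Fk=\int K(u)f''(h_2u)\,du=f''+\tfrac12\kappa_2f^{(4)}(0)h_2^2+o(h_2^2). \tag{4.5}$$

Now $\mathrm{TV}(k)=O(h_2^{-3})$, while $k-\bar k$ vanishes outside $I$ and has total variation $O(h_0h_2^{-4})$. Hence, by (4.2),

$$(G-F)k\prec r^{5/2},\qquad (G-F)(k-\bar k)\prec r^4 .$$

It follows that $D_G^2\prec\eta$ and $Gk/f''=1+\frac52D_G+O_\prec(\eta)$. Also $GK_{h_0/h_1}=f+O_\prec(\eta)$, by (i). Taylor expansion of $t_G$ completes the proof. □

**4.2. The basic expansion.** Let $G$ and $\hat G$ be as in Lemma 4.1. Put $\hat t=t_{\hat G}$, $D=D_{\hat G}$ and

$$S=\frac{\hat GK_{\hat t}-GK_1}{\sigma_0},\qquad \beta=D_G,\qquad b=\frac{\partial_tGK_t|_{t=1}}{\sigma_0},\qquad \gamma=\frac{2k(0)f}{5f''n\sigma_0}.$$

The last three quantities are nonrandom, with $\beta^2\prec\eta$, $b\prec1$ and $\gamma=O(r^3)$.

**PROPOSITION 4.3.** *Let $\theta$ be a constant, let $c$ be nonrandom with $c^2\prec\eta$, and let $V\ge0$ be a random variable with $V=1+\theta D+O_\prec(\eta)$. Then, uniformly in $z$,*

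$$P(S-c\le Vz)=\Phi(z)+\{c+(\theta z-b)(\beta+\gamma z)-\tfrac12\beta z-\tfrac12\gamma(z^2-1)\}\phi(z)+O_\prec(\eta). \tag{4.6}$$

**PROOF.** The left-hand side is monotone in $z$. For $|z|\ge\log n$, the explicit part of the right-hand side is within $O(n^{-1})$ of its limit, $0$ or $1$. It therefore suffices to treat an arbitrary sequence $z=z_n$ with $|z|\le\log n$, and then $z\prec1$.

*Step 1: Freezing the bandwidth.* Put $\bar t=1+D$ and $\bar S=(\hat GK_{\bar t}-GK_1)/\sigma_0$, except that $\bar S=0$ on the negligible event $|D|>\frac14$. Parts (i) and (iii) of Lemma 4.2, applied to $\hat G$, give

$$S-\bar S\prec\eta,\qquad \bar S\prec1. \tag{4.7}$$

Let $\mathcal F$ record which of the $n$ draws fall in $I$, together with the values of those that do not. Since $\bar k$ is constant on $I$, *the variable $D$ is $\mathcal F$-measurable*.

*Step 2: Conditioning.* Let $N$ be the number of draws in $I$, let $p=G(I)\sim4Lh_0f$, and put

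$$Y=\frac{N-np}{\{np(1-p)\}^{1/2}},\qquad \lambda=\frac f{\sigma_0}\Big(\frac{1-p}{np}\Big)^{1/2}.$$

Then $Y\prec1$ and $N/(np)=1+\lambda Y\sigma_0/f=1+O_\prec(\eta)$. Moreover $\lambda^2\to1/(4L\kappa)$, which lies in $(0,\frac12]$ because $1=(\int K)^2\le2L\kappa$.

Given $\mathcal F$, the $N$ draws in $I$ are independent with law $G(\cdot|I)$. Hence, when $|D|\le\frac14$, the variable $\bar S$ is conditionally a constant plus a sum of $N$ independent and identically distributed terms, each of size $O\{(nh_0\sigma_0)^{-1}\}=O(h_0^2)$. Direct calculation, followed by Lemma 4.2, gives

$$\begin{aligned}
E(\bar S|\mathcal F)&=\frac{GK_{\bar t}-GK_1}{\sigma_0}+\lambda Y\frac{GK_{\bar t}}f=bD+\lambda Y+O_\prec(\eta),\\
\operatorname{var}(\bar S|\mathcal F)&=\frac N{np}\Big\{v_{\bar t}(G)-\lambda^2\Big(\frac{GK_{\bar t}}f\Big)^2\Big\}=1-\lambda^2+D+O_\prec(\eta).
\end{aligned} \tag{4.8}$$

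Put $\Psi(u,v)=\Phi(u/v^{1/2})$. This function satisfies $\partial_v\Psi=\frac12\partial_u^2\Psi$, and its first and second derivatives are bounded for $v\ge\frac15$. By (4.8), (4.1) and the Berry–Esseen theorem, uniformly in $y$,

$$P(\bar S\le y|\mathcal F)=\Psi(y-bD-\lambda Y,\;1-\lambda^2+D)+O_\prec(\eta).$$

For each $\varepsilon>0$, by (4.7) and apart from a negligible event, $\{S-c\le Vz\}$ lies between the two events $\{\bar S\le z+c+\theta zD\pm n^\varepsilon\eta\}$. Their thresholds are $\mathcal F$-measurable. Therefore

$$P(S-c\le Vz)=E\,\Psi\{z-\lambda Y+c+(\theta z-b)D,\;1-\lambda^2+D\}+O_\prec(\eta), \tag{4.9}$$

where the integrand is taken as zero if $|D|>\frac14$.

*Step 3: Averaging.* Put $H(z,y)=\Psi(z-\lambda y,1-\lambda^2)$, and let primes denote derivatives in $z$. Since $c^2,D^2\prec\eta$, Taylor's theorem shows that the integrand in (4.9) equals

$$H+cH'+D\{(\theta z-b)H'+\tfrac12H''\}+O_\prec(\eta),$$

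evaluated at $y=Y$. This is linear in $D$, so on taking expectations we may replace $D$ by $E(D|Y)$.

The function $\bar k-G\bar k$ has mean zero under $G$ and is constant on $I$. Its conditional mean outside $I$ is therefore $-p/(1-p)$ times that constant, and so

$$E\{(\hat G-G)\bar k\,|\,Y\}=\{k(0)-G\bar k\}\frac{N-np}{n(1-p)}=\{k(0)-G\bar k\}\frac{fY}{n\sigma_0\lambda}.$$

Here $G\bar k=O(h_2^{-2})$, and $h_2^{-2}/(n\sigma_0)\asymp h_2r^3\le\eta$. Thus

$$E(D|Y)=\beta+\gamma Y/\lambda+O_\prec(\eta). \tag{4.10}$$

Consequently (4.9) equals $Eg(Y)+O_\prec(\eta)$, where

$$g(y)=H+cH'+(\beta+\gamma y/\lambda)\{(\theta z-b)H'+\tfrac12H''\}.$$

Since $\lambda$ stays away from $0$ and $1$, and $z\prec1$, we have $\mathrm{TV}(g)\prec1$. By the Berry–Esseen theorem for the binomial variable $N$, the distribution function of $Y$ is uniformly within $O(h_0^2)$ of $\Phi$. Integrating by parts, we find that $Eg(Y)=Eg(Z)+O_\prec(\eta)$, where $Z$ is standard Normal.

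Finally, $EH(z,Z)=\Phi(z)$. Differentiating this identity, and integrating by parts against $\phi$, we obtain

$$EH^{(j)}(z,Z)=\Phi^{(j)}(z),\qquad E\{ZH^{(j)}(z,Z)\}=-\lambda\Phi^{(j+1)}(z).$$

Hence

$$Eg(Z)=\Phi+c\Phi'+(\theta z-b)(\beta\Phi'-\gamma\Phi'')+\tfrac12(\beta\Phi''-\gamma\Phi''').$$

Since $\Phi''=-z\phi$ and $\Phi'''=(z^2-1)\phi$, this is (4.6). □

**4.3. Proof of Theorem 3.1.** Take $G=F$, so that $S=(\tilde f-\mu)/\sigma_0$ outside a negligible event. By (4.3), (4.5) and Lemma 4.2(ii),

$$\beta=\zeta_1+o(\xi),\qquad b=-s+o(1),\qquad \gamma=2s\zeta_2+o(\xi). \tag{4.11}$$

Result (3.1) is the case $c=\theta=0$, $V=1$ of (4.6).

Put $S_A=(\tilde f_A-\mu)/\sigma_0$. It agrees with $S$ outside a negligible event, because $A>1/5$. Both $S_A$ and $\bar S$ are bounded by a power of $n$. So (4.7), (4.8) and (4.10), with $ED=\beta$, $EY=0$ and $EY^2=1$, give

$$ES_A=b\beta+O_\prec(\eta),\qquad \operatorname{var}S_A=1+\beta+2b\gamma+O_\prec(\eta).$$

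Taking $c=ES_A$ in (4.6) proves (3.2).

After division by $\sigma_0$, the scales $\hat\sigma(x|h_0)$, $\sigma(x|\hat h)$ and $\hat\sigma(x|\hat h)$ are the square roots of $v_1(F_n*K_{\hat t})$, $v_{\hat t}(F)$ and $v_{\hat t}(F_n*K_{\hat t})$, respectively. By Lemma 4.2, the first may serve as $V$ with $\theta=0$, and the other two with $\theta=\frac12$. The latter choice adds $\frac12z(\beta+\gamma z)\phi(z)$ to (4.6), and by (4.11) this is (3.3), up to $o(\xi)$.

Scaling by the standard deviation of $\tilde f_A$ amounts to replacing $z$ in (3.2) by $z\{1+\frac12\beta+b\gamma+O_\prec(\eta)\}$. This adds $(\frac12\zeta_1-2\zeta_2)z\phi(z)+o(\xi)$, which cancels the terms linear in $z$. □

**4.4. Proof of Theorem 3.2.** Regard the samples as initial segments of one infinite sequence. By Lemma 4.1 and the Borel–Cantelli lemma, for almost every realization the now nonrandom laws $G=F_n$ are close to $F$. Fix such a realization, and work with conditional probabilities. Then $\hat G$ is the empirical law of the resample, $h_0/\hat h=t_G$ for large $n$, and $h_0/\hat h^*=\hat t$ outside a negligible event. Let $t'=t_G$ if $j=1$, and $t'=\hat t$ if $j=2$.

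After division by $\sigma_0$, the numerator of $T_j^*$ is a centred sum of independent and identically distributed terms of size $O(h_0^2)$, with total variance $v_{t_G}(G)$. Its denominator is $v_{t_G}(\hat G*K_{t'})^{1/2}$. By Lemma 4.2, both values of $v$ equal $1+\beta+O_\prec(\eta)$. The Berry–Esseen theorem gives (3.4).

Next, $U_j^*=(S-c)/V$, where, by Lemma 4.2,

$$c=\frac{GK_{t_G}-GK_1}{\sigma_0}=b\beta+O_\prec(\eta),\qquad V=v_{\hat t}(\hat G*K_{t'})^{1/2}=1+\tfrac12D+O_\prec(\eta).$$

All terms in $\beta$ cancel from (4.6), leaving

$$P(U_j^*\le z|\mathcal X)=\Phi(z)+\gamma(\tfrac12-bz)\phi(z)+O_\prec(\eta).$$

Here $\gamma$ is as in (4.11), but now $b=\hat f_1/\sigma_0=-s+\Xi+o(1)$.

The variable $\Xi$ is a centred sum of independent and identically distributed terms of size $O(h_0^2)$. Its variance converges to

$$\kappa^{-1}\int\{K(u)+uK'(u)\}^2\,du=\kappa^{-1}\int u^2K'(u)^2\,du>0.$$

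It is therefore asymptotically Normal, and in particular is $O_p(1)$. Substituting for $\gamma$ and $b$ gives (3.5). □
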